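# The price of binary switching

Claude

*Autonomous unpublished manuscript*

The binary switch portfolio allows the aggregating algorithm only two learning rates, zero and infinity. We ask how much an oracle can earn by choosing among all learning rates in every period, and what share of this remains with two. In a stationary ergodic market of $p$ stocks, the oracle's growth rate exceeds that of the best constant rebalanced portfolio by at most $\pi^{-1}\sqrt{2\Delta}\log\log p$, to leading order for small $\Delta$ and large $p$. Here $\Delta$ is the growth lost by a randomly drawn constant rebalanced portfolio. The constant $1/\pi$ is sharp. For small elliptical returns with all stocks active, the two extreme rates earn at least half of the oracle's gain, up to an explicit term of order $p^{-1/2}$, and one half is sharp. Without ellipticity their share can be of order $1/\log\log p$.

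*Keywords*: Aggregating algorithm; Learning rate; Maximal inequality; Portfolio selection; Universal portfolio

*JEL Classification*: C11, C44, G11

## 1. Introduction

A basic choice in online portfolio selection is how strongly to react to past performance. The aggregating algorithm (AA), applied to portfolios by Vovk and Watkins (1998), reduces this choice to one number, the learning rate $\eta$. The values $0$, $1$ and $\infty$ give the 1/N rule, the universal portfolio of Cover (1991) and the successive constant rebalanced portfolio (SCRP) of Gaivoronski and Stella (2000). The usual benchmark is the best constant rebalanced portfolio (BCRP).

Li *et al.* (2017) introduced a more demanding benchmark, an oracle that picks the best learning rate afresh in each period. For a pair of stocks they found that it picks $0$ or $\infty$ on 84% of days, and their binary switch portfolio (BSP) uses only these two rates. Under regularity conditions, their theorem 3.2 confines the other possible choices to a window around $1/n$, where $n$ is the number of periods elapsed. It does not say how much is earned inside that window. We therefore ask what the oracle is worth, and how much of that is lost by keeping only two rates.

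We have not found these questions in the literature. Work on adaptive learning rates competes with follow-the-leader or with the best fixed rate (de Rooij *et al.* 2014, Koolen *et al.* 2014), and recent portfolio algorithms compete with the BCRP (Jézéquel *et al.* 2022). The oracle's choice can be treated as side information, whose value is at most its mutual information with the returns (Barron and Cover 1988). That gives $\log k$ per period for $k$ rates, however calm the market, and no finite bound for a continuum.

This paper gives two answers. The first is a bound on the oracle's growth that requires neither bounded returns nor moments. It depends on the number of stocks through $\log\log p$, with a sharp leading constant. The second concerns small elliptical returns, which include the frequently rebalanced Black–Scholes market. If the log-optimal portfolio holds every stock, the two extreme rates earn at least half of the oracle's gain, up to an explicit correction. This is so even though the oracle may almost never choose either of them.

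Both answers rest on a simultaneous coupling of the AA's weight distributions at all learning rates. It adapts the transport inequalities of Talagrand (1996) and Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). We combine it with a maximal inequality of the type of Rademacher (1922), Menshov (1923) and Móricz (1976). The constant $1/\pi$ comes from a matrix factorization of Bennett (1977); see also Mathias (1993) and Fichtenberger *et al.* (2022).

Section 2 defines the oracles and gives the general bound. Section 3 compares two rates with all rates and establishes sharpness. Section 4 contains three examples, and section 5 concludes. Quoted results are listed in appendix 1, and proofs are in appendix 2.

## 2. The AA with an oracle learning rate

### 2.1. Portfolios and oracles

There are $p\ge2$ stocks, with price relatives $x_n\in(0,\infty)^p$ in period $n$. Let $B$ be the simplex of long-only portfolios, $B^\circ$ its relative interior, $\pi_0$ the uniform distribution on $B$, and $m=(1/p,\dots,1/p)^T$ the 1/N portfolio. The letter $\pi$ without a subscript denotes the number. Put $W_n(b)=\prod_{i\le n}x_i^Tb$, and let the BCRP $b_n^*$ be any maximizer of $W_n$. The AA holds

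$$
b_{n+1}^{(\eta)}=\frac{\int b\,W_n(b)^\eta\,\pi_0(\mathrm db)}{\int W_n(b)^\eta\,\pi_0(\mathrm db)}\quad(0\le\eta<\infty),\qquad b_{n+1}^{(\infty)}=b_n^*.
$$

**Definition 2.1** A *menu* is a set $A\subset[0,\infty]$ containing $0$ and $\infty$. The wealth of the oracle with menu $A$ is given by $W_1^A=x_1^Tm$ and

$$
W_{n+1}^A=W_n^A\,\sup_{\beta\in A}x_{n+1}^Tb_{n+1}^{(\beta/n)}.
$$

The menus $[0,\infty]$ and $\{0,\infty\}$ are unaffected by the scaling $\eta=\beta/n$. They give the full and the binary oracle of Li *et al.* (2017, equations (7) and (10)). We assume the following throughout this section.

(C.1) The sequence $(x_n)$ is stationary and ergodic. We write $x$ for a generic term.

(C.2) Distinct portfolios $b,b'$ satisfy $\mathrm P(x^Tb\ne x^Tb')>0$.

The function $f(b)=\mathrm E\log(x^Tm/x^Tb)$ lies between $-\log p$ and $-\log(p\min_jb_j)$. It is lower semicontinuous by Fatou's lemma and strictly convex where finite. Hence it has a unique minimizer $b^*$, the log-optimal portfolio. Put

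$$
g=f-f(b^*),\qquad \Delta_0=g(m),\qquad \Delta=\int g\,\mathrm d\pi_0\in(0,\infty). \tag{1}
$$

Thus $\Delta_0$ is the growth lost by the 1/N rule, and $\Delta$ is the growth lost on average by a random constant rebalanced portfolio. For $0\le\beta<\infty$ define

$$
\mu_\beta(\mathrm db)\propto e^{-\beta g(b)}\pi_0(\mathrm db),\qquad \gamma_\beta=\int b\,\mathrm d\mu_\beta,\qquad h(\beta)=\int g\,\mathrm d\mu_\beta, \tag{2}
$$

where $\mu_\beta$ is normalized to be a probability. Let $\mu_\infty$ be the point mass at $b^*$, so that $\gamma_\infty=b^*$ and $h(\infty)=0$. The curve $\gamma$ runs from $m$ to $b^*$, while $h$ falls from $\Delta$ to $0$.

**Proposition 2.2** *For every menu $A$, almost surely,*

$$
\frac1n\log\frac{W_n^A}{W_n(b_n^*)}\to\Gamma(A):=\mathrm E\sup_{\beta\in A}\log\frac{x^T\gamma_\beta}{x^Tb^*},\qquad \frac1n\log\frac{W_n^A}{W_n(m)}\to\Gamma(A)+\Delta_0 .
$$

### 2.2. A general bound for the oracle

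The following lemma compares all learning rates on one probability space.

**Lemma 2.3** *There is a family of random portfolios $(\mathfrak b_\beta)_{0\le\beta\le\infty}$, independent of $x$, such that $\mathfrak b_\beta$ has law $\mu_\beta$ and*

$$
\mathrm E\left[\beta\,\frac{x^T\mathfrak b_\alpha}{x^T\mathfrak b_\beta}+\alpha\,\frac{x^T\mathfrak b_\beta}{x^T\mathfrak b_\alpha}\right]\le\alpha+\beta,\qquad 0\le\alpha<\beta<\infty. \tag{3}
$$

*Remark 1* Since $r+1/r\ge2$, inequality (3) implies $\mathrm E[x^T\mathfrak b_\alpha/x^T\mathfrak b_\beta]\le1$. Each rate therefore satisfies, against all lower rates, the inequality that characterizes the log-optimal portfolio.

Define

$$
K_p=\frac{\log\log p}{\pi}+5,\qquad a_j=4^{-j}\binom{2j}{j},\qquad \Lambda_k=\sum_{j=0}^{k-1}a_j^2 .
$$

The $\Lambda_k$ are the Landau constants. Wallis's bound $a_j^2\le1/(\pi j)$ gives $\Lambda_k\le1+(1+\log k)/\pi$.

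**Theorem 2.4** *Assume* (C.1) *and* (C.2).

(a) *The full oracle satisfies*

$$
\Gamma([0,\infty])\le(K_p+3)\sqrt{2\Delta}+12K_p^2\,\Delta. \tag{4}
$$

(b) *A menu with $k+1$ elements satisfies $\Gamma(A)\le\Lambda_k\sqrt{2\Delta}+12\Lambda_k^2\Delta$.*

*Remark 2* The bound (4) limits every rule for choosing the learning rate, whatever information the rule uses. Theorem 3.3 shows that its leading term cannot be improved.

*Remark 3* If all price relatives lie in $[c_1,c_2]$ with $c_1>0$, Taylor's formula gives $0\le\Delta-\Delta_0\le(c_2/c_1-1)^2/(8(p+1))$. With many stocks, the oracle can then be far ahead of the BCRP only if the BCRP is appreciably ahead of the 1/N rule.

## 3. Two rates against all rates

### 3.1. Small returns

Let $\xi$ be a centred random vector with positive definite covariance $\Sigma$, and let $\theta\in\mathbb R^p$. Consider independent periods with price relatives

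$$
x_j=\exp\{\varepsilon\xi_j+\varepsilon^2(\theta_j-\Sigma_{jj}/2)\},\qquad j=1,\dots,p. \tag{5}
$$

For Gaussian $\xi$, this is a Black–Scholes market traded at intervals $\varepsilon^2$. We mark its quantities with a superscript $\varepsilon$. In sections 3 and 4, the unmarked symbols in (1) and (2) refer to

$$
f(b)=\tfrac12\|b\|_\Sigma^2-\theta^Tb,\qquad \|v\|_\Sigma^2=v^T\Sigma v .
$$

**Lemma 3.1** *The market* (5) *satisfies* (C.1) *and* (C.2) *for small $\varepsilon>0$. As $\varepsilon\to0$, we have $\Delta^\varepsilon/\varepsilon^2\to\Delta$ and, for every menu $A$,*

$$
\frac{\Gamma^\varepsilon(\varepsilon^{-2}A)}{\varepsilon}\to G(A):=\mathrm E\sup_{\beta\in A}\xi^T(\gamma_\beta-b^*).
$$

As $\Delta_0^\varepsilon=O(\varepsilon^2)$, the number $G(A)$ measures the gain over the 1/N rule as well as over the BCRP. Write $G^*=G([0,\infty])$ and $G_2=G(\{0,\infty\})$. Then

$$
G_2=\tfrac12\mathrm E|\xi^T(m-b^*)|=\tfrac\rho2\|m-b^*\|_\Sigma, \tag{6}
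$$

where $\rho$ is the ratio $\mathrm E|\xi^Tv|/\|v\|_\Sigma$ at $v=m-b^*$. We call $\xi$ *elliptical* if the law of $\Sigma^{-1/2}\xi$ is rotation invariant. In that case the ratio is the same for all $v\ne0$, and $\rho$ denotes its common value. For Gaussian returns $\rho=\sqrt{2/\pi}$.

The next condition corresponds to Condition (A.4) of Li *et al.* (2017).

(C.3) Every stock is active, that is, $b^*\in B^\circ$.

Under (C.3), $g(b)=\frac12\|b-b^*\|_\Sigma^2$. The covariance matrix of $\pi_0$ is $(I/p-mm^T)/(p+1)$, so

$$
2\Delta=\|m-b^*\|_\Sigma^2+\frac{\sigma^2}{p+1},\qquad \sigma^2=\frac1p\sum_{j=1}^p\operatorname{Var}(\xi_j-\xi^Tm). \tag{7}
$$

### 3.2. The share of the binary oracle

**Theorem 3.2**

(a) *If $\xi$ is elliptical, then $G^*\le\rho\sqrt{2\Delta}$. If* (C.3) *also holds, then*

$$
G^*\le\sqrt{4G_2^2+\frac{\rho^2\sigma^2}{p+1}}\le2G_2+\frac{\sigma}{\sqrt{p+1}}. \tag{8}
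$$

(b) *If $\xi$ is elliptical, then for each $k\ge1$ there is a menu $A$ with $k+1$ elements such that*

$$
G^*-G(A)\le\rho\sqrt{2\Delta}\;\frac{1+\sqrt{\pi\log k}}{\sqrt k}.
$$

(c) *For arbitrary $\xi$, let $\kappa=\sup_{v\ne0}\mathrm E(\xi^Tv)^4/\|v\|_\Sigma^4\in[1,\infty]$. Then*

$$
G^*\le\min\{K_p+3,\;6\kappa^{1/4}\}\sqrt{2\Delta}.
$$

*Remark 4* The factor 2 comes from the reflection principle. On the clock $2h(\beta)$, the excess return of the AA has increments no larger in variance than those of a Brownian motion. The expected maximum of a Brownian path is twice the expected maximum of its two endpoints.

**Theorem 3.3** *There are two sequences of models $(\xi,\theta)$, indexed by $p$, which satisfy* (C.3) *and $\sigma^2/(p+1)=o(\Delta)$ and behave as follows when $p\to\infty$.*

(a) *In the first, $\xi$ is Gaussian and $G_2/G^*\to1/2$. The probability that $\xi^T\gamma_\beta$ is maximized at $\beta=0$ or $\beta=\infty$ tends to zero.*

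(b) *In the second, $\rho\ge1/2$ for large $p$, and*

$$
G^*=\Big(\frac1\pi+o(1)\Big)\sqrt{2\Delta}\,\log\log p,\qquad \frac{G_2}{G^*}=\frac{\pi\rho/2+o(1)}{\log\log p}.
$$

*For fixed $s\in(0,1]$, every menu with $G(A)\ge sG^*$ has at least $(\log p)^{s-o(1)}$ elements.*

*Remark 5* Let $C_p$ be the upper limit of $\Gamma([0,\infty])/\sqrt{2\Delta}$ as $\Delta\to0$, over all $p$-stock markets satisfying (C.1) and (C.2). Theorem 2.4, lemma 3.1 and theorem 3.3(b) together give

$$
C_p=(1/\pi+o(1))\log\log p .
$$

*Remark 6* Suppose that (C.3) holds and the last term of (7) is negligible. In elliptical models, a number of rates independent of $p$ earns any prescribed share of $G^*$ below one. In general models, no bounded number of rates guarantees a positive share.

## 4. Examples

### 4.1. Two stocks

Let $p=2$. For $0<\beta<\infty$, the law of $b_1$ under $\mu_\beta$ is a normal law restricted to $[0,1]$, and its centre $z$ does not depend on $\beta$. By symmetry take $z\ge1/2$. Reflection about $1/2$ shows that the mean is at least $1/2$. If $z\le1$, reflection about $z$ shows that it is at most $z$.

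Hence $\gamma_\beta$ lies between $m$ and $b^*$, an extreme rate is always optimal, and $G_2=G^*$. This is consistent with the high frequency of extreme rates that Li *et al.* (2017) observed for a pair. By theorem 3.3(a), that frequency need not persist with many stocks.

### 4.2. Three stocks with an optimal 1/N portfolio

Let $p=3$, $\Sigma=\operatorname{diag}(1,\iota^2,\iota^2)$ and $\theta=\Sigma m$. Then $b^*=m$ and $G_2=0$. As $\iota\to0$, the derivative of the first coordinate of $\gamma_\beta$ at $\beta=0$ tends to

$$
-\tfrac12\int(b_1-\tfrac13)^3\,\mathrm d\pi_0=-\tfrac1{270}.
$$

For small $\iota$ the curve is not constant, so $G^*>0$. The term containing $\sigma$ in (8) therefore cannot be dropped.

### 4.3. Inactive stocks

Let $\xi$ be Gaussian with $\Sigma=\operatorname{diag}(\iota^2,1,\iota^2,\dots,\iota^2)$, and let $e_1$ be the first vertex of $B$. Choose $\theta$ so that

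$$
g(b)=\tfrac12\|b-e_1\|_\Sigma^2+\lambda\sum_{j\ge3}b_j .
$$

Let $\iota\to0$ and $\lambda\to\infty$. At $\beta=\lambda^{-1/2}$ the quadratic term becomes negligible, and $\gamma_\beta\to(\frac12,\frac12,0,\dots,0)^T$. Thus $\liminf G^*\ge1/(2\sqrt{2\pi})$. On the other hand, $G_2\to1/(p\sqrt{2\pi})$ and $\lim\sigma/\sqrt{p+1}\le1/p$. Without (C.3), inequality (8) can fail by a factor of order $p$.

## 5. Concluding remarks

For small elliptical returns with all stocks active, restricting the AA to its extreme rates costs at most half of the oracle's gain, apart from the correction in (8). This supports the design of the BSP without requiring the oracle's choices to be binary. In general stationary markets, the value of the oracle is governed by $\sqrt\Delta\log\log p$.

We do not claim that the second term in (4) or the rate in theorem 3.2(b) is optimal. The extremal models have volatilities spread over many orders of magnitude and are not meant to describe real exchanges. The results compare oracles without trading costs. How much of either gain a classifier can collect is a separate question.

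## Appendix 1. Standard results

(F.1) Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly on that set (Rockafellar 1970, theorem 10.8).

(F.2) The log-optimal portfolio satisfies $\mathrm E[x^Tb/x^Tb^*]\le1$ for all $b\in B$ (Cover and Thomas 2006, section 16.2).

(F.3) Linear images of log-concave laws are log-concave. A real log-concave variable $R$ has a log-concave survival function and satisfies Grünbaum's inequality $\mathrm P(R\ge\mathrm ER)\ge1/e$ (Lovász and Vempala 2007, section 5).

(F.4) If two continuous centred Gaussian processes on a compact interval satisfy $\mathrm E(X_s-X_t)^2\le\mathrm E(Y_s-Y_t)^2$ for all $s,t$, then $\mathrm E\sup X\le\mathrm E\sup Y$. This is the Sudakov–Fernique inequality (Adler and Taylor 2007, section 2.2).

(F.5) An $s$-Lipschitz function $V$ of a standard Gaussian vector satisfies $\mathrm Ee^{t(V-\mathrm EV)}\le e^{t^2s^2/2}$. Hence $k$ such functions satisfy $\mathrm E\max_iV_i\le\max_i\mathrm EV_i+s\sqrt{2\log k}$ (Boucheron *et al.* 2013, sections 2.5 and 5.4).

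## Appendix 2. Proofs

We begin with three auxiliary lemmas. Throughout, $\mathbb B$ is a standard Brownian motion and

$$
\psi(u)=|u|-1+e^{-|u|}.
$$

Call a function on $B$ *admissible* if it is convex, lower semicontinuous and $\pi_0$-integrable. Definitions (1) and (2) apply to any such function, with $b^*$ any minimizer.

**Lemma B.1** *Let $f$ be admissible.*

(a) *The function $h$ is continuous on $[0,\infty]$, with $h(\beta)\le\min\{\Delta,(p-1)/\beta\}$. It is strictly decreasing unless $f$ is constant.*

(b) *Suppose that $f$ has a unique minimizer. Let $f_n$ be admissible, uniformly bounded below and convergent to $f$ on $B^\circ$. Then $\min f_n\to\min f$, the curve $\gamma$ is continuous, and the curves $\gamma^n$ of $f_n$ converge to $\gamma$ uniformly on $[0,\infty]$.*

*Proof* (a) Let $Z(\beta)=\int e^{-\beta g}\,\mathrm d\pi_0$. For $\beta>0$ we have $h=-Z'/Z$ and $h'=-\operatorname{Var}_{\mu_\beta}g$. Continuity at $0$ follows by dominated convergence.

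As in Blum and Kalai (1999), contract $B$ towards $b^*$ by a factor $t\in(0,1)$. Convexity gives $g(b^*+t(b-b^*))\le tg(b)$, so $Z(\beta)\ge t^{p-1}Z(t\beta)$. Thus $\beta^{p-1}Z(\beta)$ is non-decreasing, which gives $h(\beta)\le(p-1)/\beta$.

(b) Let $b_n\to b$ and $0<t<1$. Convexity and (F.1) give

$$
f((1-t)b+tm)\le(1-t)\liminf f_n(b_n)+tf(m).
$$

Letting $t\to0$ yields $f(b)\le\liminf f_n(b_n)$. Evaluating $f_n$ at $(1-t)b^*+tm$ and letting $t\to0$ gives $\limsup\min f_n\le\min f$. By compactness, the minima converge.

Now let $\beta_n\to\beta$. If $\beta<\infty$, then $\gamma^n_{\beta_n}\to\gamma_\beta$ by dominated convergence. If $\beta=\infty$, part (a) and Jensen's inequality give

$$
f_n(\gamma^n_{\beta_n})\le\min f_n+(p-1)/\beta_n,
$$

so every limit point of $\gamma^n_{\beta_n}$ is $b^*$. Taking $f_n=f$ proves continuity. The argument applies along subsequences, so compactness of $[0,\infty]$ gives uniform convergence. □

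**Lemma B.2** *Let $Z_0=0,Z_1,\dots,Z_k$ belong to $L^2$ of a measure space. Suppose that $\|Z_i-Z_l\|_2^2\le|t_i-t_l|$ for all $i,l$, where $0=t_0\le\dots\le t_k$. Then $\|\max_i|Z_i|\|_2\le\Lambda_k\sqrt{t_k}$.*

*Proof* For real $z_0,\dots,z_k$, put

$$
y_j=\sum_{i=1}^ja_{j-i}(z_i-z_{i-1}),\qquad Q(z)=\sum_{j=1}^ky_j^2 .
$$

Since $\sum_ja_ju^j=(1-u)^{-1/2}$, we have Bennett's factorization $z_l-z_0=\sum_{j=1}^la_{l-j}y_j$. Hence $\max_l(z_l-z_0)^2\le\Lambda_kQ(z)$.

The numbers $c_j=a_{j-1}-a_j=a_{j-1}/(2j)$, $j\ge1$, are positive, decrease, and sum to one. We can write $y_j=z_j-\sum_{i<j}w_{ji}z_i$, where $w_{j0}=a_{j-1}$ and $w_{ji}=c_{j-i}$ for $i\ge1$. Each $w_{ji}$ decreases in $j$.

Every $y_j$ vanishes on constant vectors, so the matrix of $Q$ has zero row sums. Therefore $Q(z)=\sum_{i<l}\omega_{il}(z_i-z_l)^2$, where

$$
\omega_{il}=w_{li}-\sum_{j=l+1}^kw_{ji}c_{j-l}\ge w_{li}\Big(1-\sum_{j\ge1}c_j\Big)=0 .
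$$

It follows that

$$
\int Q(Z)\le\sum_{i<l}\omega_{il}(t_l-t_i)=\mathrm E\,Q\big(\mathbb B(t_0),\dots,\mathbb B(t_k)\big)=\sum_{j=1}^k\sum_{i=1}^ja_{j-i}^2(t_i-t_{i-1})\le\Lambda_kt_k .
$$

Combining the two bounds proves the lemma. □

**Lemma B.3** *If $R>0$ is log-concave and $L=\log R$, then $\log\mathrm ER\le\mathrm E[L_++11\psi(L_+)]$.*

*Proof* On $(0,\infty)$, the ratio $\psi(u)/u$ increases and $\psi(u)/u^2=\int_0^1(1-t)e^{-ut}\,\mathrm dt$ decreases. Since $\psi(1)=1/e$, we get $\min(u,u^2)\le e\psi(u)$. Let $r=\mathrm ER$.

If $r\ge e$, then (F.3) gives $\mathrm E\psi(L_+)\ge e^{-2}\log r$, which suffices.

If $r<e$, let $S(t)=\mathrm P(R>t)$. Log-concavity and $S(0)=1$ give $S(e+t)\le S(e)S(t)$. Hence

$$
\mathrm E(R-e)_+\le rS(e)\le e^2\,\mathrm E\psi(L_+).
$$

With $u=\min(L_+,1)$, we also have $\min(R,e)-1\le u+u^2\le L_++e\psi(L_+)$. Add these bounds, and use $\log r\le r-1$ and $e+e^2<11$. □

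*Proof of Proposition 2.2* Dividing each $x_n$ by $x_n^Tm$ changes neither the portfolios nor the wealth ratios. We may thus assume $x_n^Tm=1$.

Let $f_n=-n^{-1}\log W_n\ge-\log p$. By the ergodic theorem on a countable dense set and (F.1), almost surely $f_n\to f$ on $B^\circ$. The curve of $f_n$ is $\beta\mapsto b_{n+1}^{(\beta/n)}$. By lemma B.1, $n^{-1}\log W_n(b_n^*)\to\Delta_0$ and

$$
\delta_n=\sup_\beta\|b_{n+1}^{(\beta/n)}-\gamma_\beta\|_\infty\to0 .
$$

Because $0\in A$, both $\sup_Ax_{n+1}^Tb_{n+1}^{(\beta/n)}$ and $\sup_Ax_{n+1}^T\gamma_\beta$ lie in $[1,p]$. Their logarithms differ by at most $p\delta_n$. The ergodic theorem now gives

$$
n^{-1}\log W_n^A\to\mathrm E\log\sup_{\beta\in A}x^T\gamma_\beta=\Gamma(A)+\Delta_0.\qquad\square
$$

*Proof of Lemma 2.3* We treat any admissible $f$ that is differentiable on $B^\circ$. Put

$$
D(b',b)=g(b')-g(b)-\nabla g(b)^T(b'-b).
$$

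We construct the family so that, for $0\le\alpha<\beta<\infty$,

$$
\mathrm E[\beta D(\mathfrak b_\alpha,\mathfrak b_\beta)+\alpha D(\mathfrak b_\beta,\mathfrak b_\alpha)]\le(\beta-\alpha)(h(\alpha)-h(\beta)). \tag{B1}
$$

Identify $B^\circ$ with an open subset of $\mathbb R^{p-1}$. Let $\ell_\beta$ be the log-density of $\mu_\beta$, and let $I_\beta=\int\ell_\beta\,\mathrm d\mu_\beta$, which is finite.

Let $T_\beta:(0,1)^{p-1}\to B^\circ$ be the map of Knothe (1957). Its $i$th coordinate is the $u_i$-quantile of the conditional law of $b_i$ under $\mu_\beta$, given the coordinates already chosen. The conditional densities are positive and log-concave, hence continuous, on open intervals. Thus $T_{\beta,i}$ depends only on $u_1,\dots,u_i$, has a continuous positive derivative in $u_i$, and

$$
\prod_i\partial_iT_{\beta,i}=e^{-\ell_\beta(T_\beta)}.
$$

Take one uniform vector $U$, independent of $x$, and set $\mathfrak b_\beta=T_\beta(U)$ and $\mathfrak b_\infty=b^*$.

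Fix finite $\alpha,\beta$ in either order and $s\in(0,1)$. The map $T=(1-s)T_\beta+sT_\alpha$ takes values in $B^\circ$ and has the same triangular form. Successive one-dimensional substitutions, starting with the last coordinate, give

$$
\int e^{\ell_\beta(T)}\prod_i\partial_iT_i\,\mathrm du\le1 .
$$

By the arithmetic–geometric mean inequality, the product is at least $\exp\{-(1-s)\ell_\beta(T_\beta)-s\ell_\alpha(T_\alpha)\}$. Jensen's inequality yields $\mathrm E\ell_\beta(T(U))\le(1-s)I_\beta+sI_\alpha$, that is,

$$
-\beta\,\mathrm E\,\frac{g(T(U))-g(\mathfrak b_\beta)}{s}\le I_\alpha-I_\beta .
$$

As $s\downarrow0$, the quotient decreases to $\nabla g(\mathfrak b_\beta)^T(\mathfrak b_\alpha-\mathfrak b_\beta)$. It is bounded above by the integrable variable $g(\mathfrak b_\alpha)-g(\mathfrak b_\beta)$. Monotone convergence gives

$$
\mathrm E[\beta D(\mathfrak b_\alpha,\mathfrak b_\beta)]\le\beta(h(\alpha)-h(\beta))+I_\alpha-I_\beta .
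$$

Adding the same inequality with $\alpha$ and $\beta$ exchanged proves (B1).

In the setting of section 2, $\nabla g(b)=-\mathrm E[x/x^Tb]$ on $B^\circ$, since $x_j/x^Tb\le1/b_j$ permits differentiation under the expectation. With $r=x^T\mathfrak b_\alpha/x^T\mathfrak b_\beta$, inequality (B1) becomes

$$
\mathrm E[\beta(r-1-\log r)+\alpha(r^{-1}-1+\log r)]\le(\beta-\alpha)(h(\alpha)-h(\beta)). \tag{B2}
$$

Since $-\mathrm E\log r=h(\alpha)-h(\beta)$, this is (3). □

*Proof of Theorem 2.4* The proof of (a) has four parts.

(I) *An embedding in $L^2$.* Let $L_\beta=\log(x^T\mathfrak b_\beta/x^Tb^*)$. Since $\psi(u)\le e^{u}-1-u$ for all real $u$, inequality (B2) gives

$$
\mathrm E\psi(L_\alpha-L_\beta)\le\frac{\beta-\alpha}{\beta+\alpha}\,(h(\alpha)-h(\beta)),\qquad\alpha<\beta. \tag{B3}
$$

This also holds for $\beta=\infty$, with the fraction read as one. Indeed, $L_\infty=0$, and (F.2) gives $\mathrm E[e^{L_\alpha}-1-L_\alpha]\le h(\alpha)$.

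Let $\varphi(u)=(1-e^{-u})_+$. For $d=u-v\ge0$, splitting the integral at $y=v$ gives

$$
\int_{\mathbb R}[\varphi(u-y)-\varphi(v-y)]^2\,\mathrm dy=\frac{(1-e^{-d})^2}{2}+\int_0^d(1-e^{-t})^2\,\mathrm dt=\psi(u-v). \tag{B4}
$$

Define $Z_\beta=\varphi(L_\beta-y)-\varphi(-y)$, an element of $L^2(\mathrm P\otimes\mathrm dy)$. Then $Z_\infty=0$, and $\|Z_\alpha-Z_\beta\|_2^2$ equals the left side of (B3).

(II) *The maximum over rates above $1/\Delta$.* Put $\beta(t)=2^t/\Delta$ and $k=\lceil\log_2p\rceil$. Let $\mathcal D$ be the set of $\beta(t)$ with $t\ge0$ a dyadic rational. Apply lemma B.2 to the rates $\infty,\beta(k-1),\dots,\beta(0)$, with times given by $h$. This gives

$$
\Big\|\max_{0\le i<k}|Z_{\beta(i)}|\Big\|_2\le\Lambda_k\sqrt\Delta .
$$

For integers $i\ge k$, lemma B.1 gives $\|Z_{\beta(i)}\|_2^2\le h(\beta(i))\le2^{k-i}\Delta$. Summing over $i$, we get $\|\sup_{i\ge k}|Z_{\beta(i)}|\|_2\le\sqrt{2\Delta}$.

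For $j\ge1$, let $V_j$ be the supremum of the absolute increments of $Z_{\beta(t)}$ between consecutive non-negative multiples of $2^{-j}$. The ratio of two such consecutive rates is at most $1+2^{-j}$, so the fraction in (B3) is at most $2^{-j-1}$. The differences of $h$ telescope, and hence $\|V_j\|_2^2\le2^{-j-1}\Delta$.

A dyadic $t$ is reached from $\lfloor t\rfloor$ by at most one step of each length $2^{-j}$. Therefore

$$
\Big\|\sup_{\beta\in\mathcal D}|Z_\beta|\Big\|_2\le\Big(\Lambda_k+\sqrt2+\sum_{j\ge1}2^{-(j+1)/2}\Big)\sqrt\Delta\le K_p\sqrt\Delta,
$$

where the last step uses $k\le3\log p$.

(III) *Return to the AA portfolios.* Let $M=\max\{0,\sup_{\mathcal D}L_\beta\}$. As $\varphi$ is continuous and non-decreasing,

$$
0\le\varphi(M-y)-\varphi(-y)\le\sup_{\mathcal D}|Z_\beta| .
$$

By (B4), $M$ is almost surely finite and $\mathrm E\psi(M)\le K_p^2\Delta$.

For $u\ge0$ and $w=1-e^{-u}$, we have $\psi(u)=-w-\log(1-w)\ge w^2/2$. Thus

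$$
u-\psi(u)=1-e^{-u}\le\sqrt{2\psi(u)}, \tag{B5}
$$

and so $\mathrm EM\le K_p\sqrt{2\Delta}+K_p^2\Delta$.

Given $x$, the variable $e^{L_\beta}$ is a linear function of the log-concave vector $\mathfrak b_\beta$, with mean $x^T\gamma_\beta/x^Tb^*$. Lemma B.3 and continuity of $\gamma$ give

$$
\sup_{\beta\ge1/\Delta}\log\frac{x^T\gamma_\beta}{x^Tb^*}\le\mathrm E[M+11\psi(M)\mid x].
$$

The right side is non-negative, with mean at most $K_p\sqrt{2\Delta}+12K_p^2\Delta$.

(IV) *Rates below $1/\Delta$.* Jensen's inequality gives $\int e^{-\beta g}\,\mathrm d\pi_0\ge e^{-\beta\Delta}$. Since $g\ge0$, it follows that $\mu_\beta\le e\,\pi_0$ for $\beta\le1/\Delta$. Hence

$$
\sup_{\beta\le1/\Delta}\log\frac{x^T\gamma_\beta}{x^Tb^*}\le e\,\mathrm E[(e^{L_0}-1)_+\mid x].
$$

By (F.2), (B5) and (B3),

$$
\mathrm E(e^{L_0}-1)_+\le\mathrm E(1-e^{L_0})_+\le\sqrt{2\,\mathrm E\psi(L_0)}\le\sqrt{2\Delta}.
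$$

Adding the bounds from (III) and (IV) proves (a).

For (b), lemma B.2 gives $\|\max_{\beta\in A}|Z_\beta|\|_2\le\Lambda_k\sqrt\Delta$ directly. Now repeat (III) with $A$ in place of $\mathcal D$. □

*Proof of Lemma 3.1* Suppose that (C.2) fails along a sequence $\varepsilon\to0$. Then there are unit vectors $v_\varepsilon$ with zero coordinate sum such that $v_\varepsilon^Tx=0$ almost surely. Dividing by $\varepsilon$ shows that any limit point $v$ satisfies $v^T\xi=0$ almost surely. This contradicts the positive definiteness of $\Sigma$.

The derivatives of $y\mapsto\log\sum_jb_je^{y_j}$ of orders one to three are bounded uniformly in $b$ and $y$. Thus, uniformly in $b$,

$$
\log\sum_jb_je^{y_j}=b^Ty+\frac12\Big[\sum_jb_jy_j^2-(b^Ty)^2\Big]+O\big(\min\{|y|^2,|y|^3\}\big).
$$

Insert the exponent from (5). By dominated convergence, $-\varepsilon^{-2}\mathrm E\log x^Tb\to f(b)$ uniformly on $B$. This gives $\Delta^\varepsilon/\varepsilon^2\to\Delta$. By lemma B.1, it also gives $\gamma^\varepsilon_{\beta/\varepsilon^2}\to\gamma_\beta$ uniformly in $\beta$.

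For each value of $\xi$, we have $\varepsilon^{-1}\log x^Tb\to\xi^Tb$ uniformly in $b$. The left side is bounded in absolute value by $\|\xi\|_\infty+O(1)$, so dominated convergence completes the proof. □

*Proof of Theorem 3.2* Here $D(b',b)=\frac12\|b'-b\|_\Sigma^2$. By (B1), Jensen's inequality and continuity at infinity,

$$
\|\gamma_\alpha-\gamma_\beta\|_\Sigma^2\le2|h(\alpha)-h(\beta)|,\qquad\alpha,\beta\in[0,\infty]. \tag{B6}
$$

If $\xi$ is elliptical, then $\Sigma^{-1/2}\xi$ is a uniform direction times an independent radius. Both $G(A)$ and $\rho$ are proportional to the mean radius, while $\gamma$ depends only on $\Sigma$ and $\theta$. It suffices to prove (a) and (b) for Gaussian $\xi$.

(a) By (B6), we may apply (F.4) to $\xi^T(\gamma_\beta-b^*)$ and $\mathbb B(2h(\beta))$. The reflection principle gives

$$
G^*\le\mathrm E\max_{t\le2\Delta}\mathbb B(t)=\sqrt{2/\pi}\,\sqrt{2\Delta}.
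$$

Inequality (8) follows from (6), (7) and $\rho\le1$.

(b) Take $A=\{\beta_0,\dots,\beta_k\}$ with $h(\beta_i)=(1-i/k)\Delta$. Put $s=\sqrt{2\Delta/k}$ and

$$
V_i=\sup_{\beta_{i-1}\le\beta\le\beta_i}\xi^T(\gamma_\beta-\gamma_{\beta_i}).
$$

As in (a), $\mathrm EV_i\le s\sqrt{2/\pi}$. By (B6), $V_i$ is an $s$-Lipschitz function of $\Sigma^{-1/2}\xi$. Since $G^*-G(A)\le\mathrm E\max_iV_i$, the claim follows from (F.5).

(c) The bound with $K_p+3$ follows from theorem 2.4 and lemma 3.1. For the other bound, use the grids of (b) with $k=2^j$. By (B6), the largest absolute increment of $\xi^T\gamma_\beta$ on the $j$th grid has mean at most

$$
\big[2^j\kappa(2\Delta\,2^{-j})^2\big]^{1/4}=\kappa^{1/4}\sqrt{2\Delta}\;2^{-j/4}.
$$

Every positive grid point is reached from $\beta=\infty$ by at most one step of each grid. The claim follows from continuity and $\sum_{j\ge1}2^{-j/4}<6$. □

*Proof of Theorem 3.3* We first make the curve $\gamma$ follow a staircase, and then choose the law of its steps.

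(I) *The staircase.* Let $J$ be the largest integer with $J^{2J+2}\le p$. Then $\log J\sim\log\log p$, and we may assume $J\ge4$. Let $z_j=J^{-2j}$ for $j\le J$, and divide the remaining mass equally among the other coordinates of $z\in B^\circ$.

Let $\zeta\in\mathbb R^J$ be any centred random vector with identity covariance, and write $S_k=\zeta_1+\dots+\zeta_k$, with $S_0=0$. Put $\xi_j=-\zeta_j/z_j$ for $j\le J$. Let the other $\xi_j$ be independent $N(0,\iota^2)$ variables, independent of $\zeta$. Set $\theta=\Sigma z$. For $\iota>0$ we have $b^*=z$, so (C.3) holds.

We first calculate at $\iota=0$. Put $w_j=b_j/z_j$ for $j\le J$, $r=1-\sum_{j\le J}z_jw_j$ and $q=p-J-1\ge p/2$. Under $\mu_\beta$, the density of $w$ is proportional to

$$
F(w)=r^q\exp\Big\{-\frac\beta2\sum_{j\le J}(w_j-1)^2\Big\},\qquad w\ge0,\ r\ge0 .
$$

Write $\langle\cdot\rangle$ for the corresponding mean. Since $F$ vanishes at $r=0$, we have $\int\partial_j(w_jF)=0$ and $\int\partial_jF\le0$. These relations read

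$$
1=\beta\langle w_j(w_j-1)\rangle+qz_j\langle w_j/r\rangle, \tag{B7}
$$

$$
\langle w_j\rangle\ge1-qz_j\langle1/r\rangle/\beta . \tag{B8}
$$

Take $\beta=\beta_k=pJ^{-2k-1}$ with $0\le k\le J$, so that $J\le\beta\le p/J$.

If $j\le k$, then $qz_j\ge J\beta/2\ge2\beta$. So (B7) gives $0\le\langle w_j\rangle\le1/\beta\le1/J$.

If $j>k$, then (B7) and Jensen's inequality give $\langle w_j\rangle\le1+1/\beta$. Summing (B7) over all $j\le J$ and using $w_j(w_j-1)\ge-1/4$ gives

$$
q\langle1/r\rangle\le q+J+\beta J/4\le2p .
$$

As $z_j\le\beta/(pJ)$, inequality (B8) yields $\langle w_j\rangle\ge1-2/J$.

Since $\xi^T(\gamma_\beta-z)=\sum_{j\le J}\zeta_j(1-\langle w_j\rangle)$, we conclude that

$$
\max_{0\le k\le J}|\xi^T(\gamma_{\beta_k}-z)-S_k|\le\frac2J\sum_{j\le J}|\zeta_j| .
$$

The right side has mean at most 2.

Under $\pi_0$, each $w_j$ has mean and standard deviation at most $1/(pz_j)\le J^{-2}$. Hence $\|\xi^T(m-z)-S_J\|_2\le J^{-3/2}$ and $\sigma^2/(p+1)=\sum_{j\le J}\operatorname{Var}_{\pi_0}w_j\le J^{-3}$.

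These estimates involve finitely many finite rates, so the quantities in them are continuous in $\iota$. Fixing $\iota=\iota(p)>0$ small enough and using (7), we obtain

$$
\mathrm E\max_k|\xi^T(\gamma_{\beta_k}-z)-S_k|\le3,\qquad\|\xi^T(m-z)-S_J\|_2\to0,\qquad\frac{\sigma^2}{p+1}\to0,\qquad2\Delta\sim J. \tag{B9}
$$

In particular, $G^*\ge\mathrm E\max_kS_k-3$.

(II) *Gaussian steps.* Let $\zeta$ be standard Gaussian. Then $G_2\sim\sqrt{J/(2\pi)}$. Donsker's theorem, with uniform integrability from Doob's $L^2$ inequality, gives $\mathrm E\max_kS_k\sim\sqrt{2J/\pi}$. Together with theorem 3.2(a), this proves $G_2/G^*\to1/2$.

When an extreme rate is optimal, (B9) bounds $\max_kS_k-(S_J)_+$ by a variable of bounded mean. After division by $\sqrt J$, this difference converges in law to $\max_{t\le1}\mathbb B(t)-\mathbb B(1)_+$, which is almost surely positive. The probability that an extreme rate is optimal therefore tends to zero. This proves (a).

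(III) *Menshov steps.* We use the Hilbert matrix construction familiar from Menshov's theorem. Let $\omega$ be uniform on $\{1,\dots,J\}$, and put

$$
\chi_j=\frac{\sqrt J}{\pi(\omega-j+1/2)},\qquad j=1,\dots,J .
$$

The numbers $1/(l+1/2)$, $l\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$, a function of modulus $\pi$. Parseval's identity therefore gives $\mathrm E(\chi^Tv)^2\le|v|^2$ for all $v$. Consequently $|\mathrm E\chi|\le1$, and $I-\operatorname{Cov}\chi$ is positive semidefinite.

Let $\chi'$ be an independent centred Gaussian vector with covariance $I-\operatorname{Cov}\chi$, and set $\zeta=\chi-\mathrm E\chi+\chi'$. Write $H(l)=\sum_{i=1}^l(i-1/2)^{-1}$, so that $H(l)\ge\log l$. Then

$$
\mathrm E\max_kS_k\ge\mathrm ES_\omega\ge\frac{\sqrt J}{\pi}\mathrm EH(\omega)-\sqrt J\ge\sqrt J\Big(\frac{\log J-1}{\pi}-1\Big).
$$

With (B9) and theorem 3.2(c), this gives the stated asymptotics of $G^*$.

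It remains to bound $\rho$. We have $\sum_j\chi_j=\sqrt J\,[H(\omega)-H(J-\omega)]/\pi$. For $i\ge2$, $(i-1/2)^{-1}\le\log(i/(i-1))$. Hence $|H(l)-H(J-l)|\le|\log(l/(J-l))|$ for $0<l<J$, while $H(J)=O(\log J)$. It follows that

$$
\limsup_{J\to\infty}\frac1J\,\mathrm E\Big(\sum_j\chi_j\Big)^2\le\frac1{\pi^2}\int_0^1\log^2\frac t{1-t}\,\mathrm dt=\frac13 .
$$

Thus $\sum_j\chi_j'$ has variance at least $(2/3-o(1))J$. By Jensen's inequality,

$$
\mathrm E|S_J|\ge\mathrm E\Big|\sum_j\chi'_j\Big|\ge\Big(\sqrt{4/(3\pi)}-o(1)\Big)\sqrt J .
$$

By (B9), $\rho\ge1/2$ for large $p$. The formula for $G_2/G^*$ follows from (6) and (B9).

Finally, theorem 2.4(b) and lemma 3.1 give $G(A)\le\Lambda_k\sqrt{2\Delta}$ for a menu with $k+1$ elements. Since $\Lambda_k\le1+(1+\log k)/\pi$, the inequality $G(A)\ge sG^*$ forces $\log k\ge(s-o(1))\log\log p$. □
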